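\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}

\newtheorem{definition}{Definition:}[section]
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily} \newtheorem{example}[definition]{Example:}}

\newenvironment{proof}
  {{\bf Proof:}}
  {\qquad \hspace*{\fill} $\Box$}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
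\newcommand{\tm}{\times}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{On the topological classification of uniformly hyperbolic chain control sets whose lifts are graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify uniformly hyperbolic chain control sets of control-affine systems on compact manifolds in the situation of Kawan's structure theorem, where there is no center bundle and the lift is a graph over the space of control functions. The control flows on two such lifts are topologically conjugate if and only if the compact convex control ranges have the same dimension. The flows near the lifts are conjugate if and only if, in addition, the stable and the unstable dimensions agree. The main step is the construction of a weak$^*$-homeomorphism $L^{\infty}(\R,U)\rightarrow L^{\infty}(\R,V)$ commuting with all time shifts, for any compact convex sets $U,V$ of the same finite dimension, such as a square and a disk.
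\end{abstract}

{\small {\bf Keywords:} Control flow; chain control set; uniform hyperbolicity; topological conjugacy; monotone operator}

{\small {\emph{AMS Subject Classification (2020)}}: 93C10; 93B17; 37C15; 37D05; 47H05}

\section{Introduction}

The Grobman--Hartman theorem reduces the topological classification of hyperbolic equilibria to a count of dimensions: two flows are conjugate near such equilibria precisely when the stable and the unstable dimensions agree. In nonlinear control, the part of a hyperbolic equilibrium is played by a uniformly hyperbolic chain control set without center bundle, and one can ask for the corresponding list of invariants.

The setting for this question is that of Colonius and Kliemann \cite{CKl}. A control-affine system
\begin{equation*}
  \Sigma:\ \dot{x}(t) = f_0(x(t)) + \sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC = L^{\infty}(\R,U),
\end{equation*}
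on a compact manifold $M$, with a compact convex control range $U\subset\R^m$, generates the control flow on $\UC\tm M$. Here $\UC$ carries the weak$^*$-topology and the shift flow $\theta_tu = u(t+\cdot)$. The chain recurrent components of the control flow are the lifts of the chain control sets. Kawan \cite{Ka1} proved that the lift of a uniformly hyperbolic chain control set without center bundle is a graph over $\UC$, if it is isolated and suitable accessibility and controllability conditions hold. The flow on the lift is then conjugate to the shift on $\UC$ (see also \cite{DKa,Ka2}). Thus, it depends neither on the manifold nor on the vector fields. What remains is the control range.

It is not evident how much of $U$ the shift remembers. Its fixed points form a copy of $U$, so $\dim U$ is an invariant. In the other direction, an affine bijection $\psi:U\rightarrow V$ gives a conjugacy $u\mapsto\psi\circ u$. A non-affine homeomorphism does not: a control that switches rapidly between two values is close to a constant control on the segment joining them, and hence $u\mapsto\psi\circ u$ is continuous only for affine $\psi$. Keller's theorem \cite{Kel}, by which all infinite-dimensional compact convex subsets of Hilbert space are homeomorphic, does not decide the question either. Applied on each interval $[j,j+1]$, it yields a homeomorphism commuting with the integer shifts. But it does so for any two ranges of positive dimension, including those whose shift flows are not conjugate.

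We determine how far the reduction in \cite{Ka1} can be carried. The shift flow turns out to depend on $U$ only through $\dim U$ (Corollary \ref{cor_lifts}). Consequently, for uniformly hyperbolic chain control sets whose lifts are graphs, the three numbers
\begin{equation*}
  \dim U,\qquad \dim E^-,\qquad \dim E^+,
\end{equation*}
where $E^-$ and $E^+$ are the stable and unstable subspaces, form a complete set of invariants for the control flow near the lift (Theorem \ref{thm_main}). The result on shifts also covers convex bounds on derivatives of the control, whereas it fails for general compact convex shift-invariant sets of controls (Example \ref{ex_nonlocal}).

The conjugacy of the shifts is obtained as a limit of non-invertible maps, going back and forth, each of which is an approximate right inverse of its predecessor. This limiting scheme is the approximate intertwining of Elliott \cite{Ell}; a related argument in topology is due to Brown \cite{Brn}. The maps are solution operators of monotone variational inequalities, for which we use ideas of Minty \cite{Min} and Hartman and Stampacchia \cite{HSt}, and the regularization of Browder \cite{Bro}. Our contribution is the observation that such operators have approximate right inverses of the same kind, together with a formulation that commutes with the shift. The passage from the lift to its neighborhood follows known lines, namely Palmer's linearization argument \cite{Pal} (for control systems, cf.~Baratchart, Chyba and Pomet \cite{BCP}) and the conjugacy of hyperbolic linear flows over conjugate bases, as in Ayala, Colonius and Kliemann \cite{ACK}.

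Section \ref{sec_vi} provides the variational inequalities. The classification is proved in Section \ref{sec_mr}. In Section \ref{sec_appl} we show that slightly shrinking the control range, or imposing a large bound on the rate of the controls, changes the flow on the lift only by a conjugacy close to the identity.

\section{Variational inequalities on the time axis}\label{sec_vi}

In this section $m\geq1$ is fixed, and bounded subsets of $L^{\infty} = L^{\infty}(\R,\R^m)$ carry the weak$^*$-topology. A map is \emph{equivariant} if it commutes with all shifts $\theta_t$, and a \emph{conjugacy} is an equivariant homeomorphism. The letter $C$ stands for positive constants that may change from line to line.

For $u,v\in L^{\infty}$ and $0<\kappa\leq1$ we put
\begin{equation*}
  Ku(t) := \int_{-\infty}^t\rme^{r-t}u(r)\rmd r,\qquad
  \langle u,v\rangle_{\kappa} := \int_{\R}\rme^{-\kappa|t|}\,Ku(t)\cdot Kv(t)\,\rmd t.
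\end{equation*}
Since $u = Ku + (Ku)'$, this is an inner product. Its norm satisfies
\begin{equation}\label{eq_norms}
  |u|_1 \leq |u|_{\kappa} \leq \sqrt{2/\kappa}\,\|u\|_{\infty}.
\end{equation}
By dominated convergence, a bounded weak$^*$-convergent sequence converges in $|\cdot|_{\kappa}$. As closed balls of $L^{\infty}$ are compact and metrizable, each of these norms induces the weak$^*$-topology on bounded sets. We measure distances with $|\cdot|_1$.

\begin{definition}
A \emph{constraint class} is a set of the form
\begin{equation*}
  \VC = \{v\in L^{\infty} : (v(t),\xi_v(t))\in\Gamma \mbox{ a.e.}\},\qquad
  \xi_v(t) := \int_{-\infty}^t\rme^{A(t-r)}Bv(r)\rmd r,
\end{equation*}
where $n\geq0$, all eigenvalues of $A\in\R^{n\tm n}$ have negative real parts, $B\in\R^{n\tm m}$, and $\Gamma\subset\R^m\tm\R^n$ is compact and convex with $0\in\inner\Gamma$.
\end{definition}

The basic case is $n=0$, in which $\VC = L^{\infty}(\R,\Gamma)$. The case $n>0$ is needed only for bounds on derivatives. Every constraint class is convex, shift-invariant and bounded, and it contains a norm ball around $0$. It is compact, because $v\mapsto(v,\xi_v)$ is weak$^*$-continuous and $L^{\infty}(\R,\Gamma)$ is weak$^*$-closed.

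None of the inner products $\langle\cdot,\cdot\rangle_{\kappa}$ is shift-invariant. The next lemma compensates for this: a variational inequality for one weight implies approximate inequalities for all narrower weights, wherever they are centered.

\begin{lemma}\label{lem_local}
For every constraint class $\VC$ there are $\kappa_{\VC}\in(0,1]$ and $C_{\VC}>0$ with the following property. Let $0<\eta\leq\kappa\leq\kappa_{\VC}$, $v\in\VC$ and $z\in L^{\infty}$, and assume that $\langle z,v'-v\rangle_{\eta}\leq0$ for all $v'\in\VC$. Then for all $v'\in\VC$ and $\tau\in\R$,
\begin{equation}\label{eq_normal}
  \langle\theta_{\tau}z,\theta_{\tau}(v'-v)\rangle_{\kappa}
  \leq C_{\VC}\,\kappa\,|\theta_{\tau}z|_{\kappa}\,|\theta_{\tau}(v'-v)|_{\kappa}.
\end{equation}
For $n=0$, the numbers $\kappa_{\VC}$ and $C_{\VC}$ can be chosen independently of $\Gamma$.
\end{lemma}

\begin{proof}
We test the assumption with a control that interpolates slowly between $v$ and $v'$.

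\emph{Step 1.} Choose $\alpha\in(0,1]$ with $\|\rme^{At}\|\leq C\rme^{-\alpha t}$ for $t\geq0$. Let $\beta\in(0,\alpha/4]$, to be fixed in Step 2, and assume $\kappa\leq\beta$. Put $b := v'-v$ and
\begin{equation*}
  s(t) := \int_{\R}\rme^{-\beta|t-r|}|Kb(r)|\rmd r,\qquad
  \lambda(t) := c\,\rme^{\eta|t|-\kappa|t-\tau|},\qquad
  \mu := C_1\kappa\lambda s,
\end{equation*}
with $c,C_1>0$. These functions are bounded and Lipschitz, and
\begin{equation}\label{eq_slow}
  |\dot{s}|\leq\beta s,\qquad |\dot{\lambda}|\leq2\kappa\lambda,\qquad |\dot{\mu}|\leq3\beta\mu\qquad\mbox{a.e.}
\end{equation}
For a bounded Lipschitz function $\nu:\R\rightarrow\R$ and $w\in L^{\infty}$, the function $\zeta = \xi_{\nu w}-\nu\xi_w$ is the bounded solution of $\dot{\zeta} = A\zeta-\dot{\nu}\xi_w$. Hence,
\begin{equation}\label{eq_comm}
  (\xi_{\nu w}-\nu\xi_w)(t) = -\int_{-\infty}^t\rme^{A(t-r)}\dot{\nu}(r)\xi_w(r)\rmd r.
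\end{equation}
The same formula applies to $K$, which corresponds to $A=-I$ and $B=I$. Moreover, $\xi_b-BKb$ is the bounded solution of $\dot{\zeta} = A\zeta+(A+I)BKb$, which gives $|\xi_b|\leq C(|Kb|+s)$. By \eqref{eq_slow}, for $r\leq t$ we have
\begin{equation*}
  s(r)\leq\rme^{\beta(t-r)}s(t),\quad \lambda(r)\leq\rme^{2\beta(t-r)}\lambda(t),\quad \mu(r)\leq\rme^{3\beta(t-r)}\mu(t).
\end{equation*}
We insert these bounds into \eqref{eq_comm} and into the definition of $K$. Since $\alpha-2\beta\geq\beta$ and $\alpha-3\beta\geq\alpha/4$, we obtain the pointwise estimates
\begin{align}
  |\xi_{\lambda b}-\lambda\xi_b|&\leq C_0\kappa\lambda s, & |\xi_{\mu v}-\mu\xi_v|&\leq C_0\beta\mu,\label{eq_est1}\\
  |K(\lambda b)-\lambda Kb|&\leq C_0\kappa\lambda s, & |K(\mu v)|&\leq C_0\mu,\label{eq_est2}
\end{align}
where $C_0$ depends only on $A$, $B$, $\Gamma$ and $\alpha$.

\emph{Step 2.} Let $\Gamma$ contain the closed ball of radius $\rho>0$ around $0$. Fix $\beta$ with $C_0\beta\leq\rho/2$, and put $\kappa_{\VC} :=\beta$ and $C_1 := 2C_0/\rho$. Choose $c$ so small that $\lambda+\mu\leq1$. By \eqref{eq_est1}, the function $\tilde{v} := v+\lambda b-\mu v$ satisfies
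\begin{equation*}
  (\tilde{v},\xi_{\tilde{v}}) = (1-\lambda-\mu)(v,\xi_v)+\lambda(v',\xi_{v'})+(0,e)\quad\mbox{with}\quad |e|\leq\rho\mu.
\end{equation*}
As $(0,e(t))\in\mu(t)\Gamma$, convexity of $\Gamma$ implies $\tilde{v}\in\VC$.

\emph{Step 3.} It follows that $\langle z,\lambda b-\mu v\rangle_{\eta}\leq0$. Write $\omega(t) := \rme^{-\kappa|t-\tau|}$, so that $\rme^{-\eta|t|}\lambda(t) = c\,\omega(t)$. Using \eqref{eq_est2} and dividing by $c$, we find
\begin{equation*}
  \int_{\R}\omega\,Kz\cdot Kb\;\rmd t \leq C_0(1+C_1)\,\kappa\int_{\R}\omega\,|Kz|\,s\;\rmd t.
\end{equation*}
The left-hand side equals $\langle\theta_{\tau}z,\theta_{\tau}b\rangle_{\kappa}$. The function $\sqrt{\omega}\,s$ is at most the convolution of $\rme^{-\beta|\cdot|/2}$ with $\sqrt{\omega}\,|Kb|$. By Young's inequality, its $L^2$-norm is at most $(4/\beta)|\theta_{\tau}b|_{\kappa}$, and \eqref{eq_normal} follows from the Cauchy--Schwarz inequality.

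For $n=0$ we take $\alpha=1$, $\beta=1/4$ and $\mu=0$. Then only the first estimate in \eqref{eq_est2} is used, and its constant does not depend on $\Gamma$.
\end{proof}

\medskip

For each class we fix such constants. We say that $z\in L^{\infty}$ is \emph{normal to $\VC$ at $v\in\VC$} if \eqref{eq_normal} holds for all $v'\in\VC$, $\tau\in\R$ and $\kappa\in(0,\kappa_{\VC}]$. This relation between $z$ and $v$ is preserved by shifts and by limits of bounded sequences, and $z=0$ is normal at every point. If $z$ is normal at $v$ and $z'$ is normal at $v'$, then adding the two inequalities for $\tau=0$ and using \eqref{eq_norms} gives
\begin{equation}\label{eq_mono}
  \langle z-z',v-v'\rangle_{\kappa}\geq-C_{\VC}\sqrt{2\kappa}\,\left(\|z\|_{\infty}+\|z'\|_{\infty}\right)|v-v'|_{\kappa}.
\end{equation}

\begin{definition}
A continuous equivariant map $G:\WC\rightarrow\VC$ between constraint classes is \emph{almost cocoercive} if there are $c,C,\kappa_0>0$ such that for all $w,w'\in\WC$ and $\kappa\in(0,\kappa_0]$,
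\begin{equation}\label{eq_coco}
  \langle G(w)-G(w'),w-w'\rangle_{\kappa}\geq c\,|G(w)-G(w')|_{\kappa}^2-C\kappa.
\end{equation}
\end{definition}

\begin{lemma}\label{lem_res}
Let $\VC,\WC$ be constraint classes, and let $g:\WC\rightarrow L^{\infty}$ be a continuous equivariant map with bounded range. Assume that there are $a,C,\kappa_0>0$ with
\begin{equation}\label{eq_strong}
  \langle g(w)-g(w'),w-w'\rangle_{\kappa}\geq a|w-w'|_{\kappa}^2-C\kappa
\end{equation}
for all $w,w'\in\WC$ and $\kappa\in(0,\kappa_0]$. Then for every $v\in\VC$ there is a unique $w =: F(v)\in\WC$ such that $v-g(w)$ is normal to $\WC$ at $w$. The map $F:\VC\rightarrow\WC$ is almost cocoercive, and $F(g(w)) = w$ whenever $g(w)\in\VC$.
\end{lemma}

\begin{proof}
For $\eta\in(0,\kappa_{\WC}]$, let $\pi_{\eta}$ be the nearest point projection of the inner product space $(L^{\infty},\langle\cdot,\cdot\rangle_{\eta})$ onto its compact convex subset $\WC$. By Schauder's theorem, the continuous map $w\mapsto\pi_{\eta}(w+v-g(w))$ has a fixed point $w_{\eta}\in\WC$. This means
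\begin{equation*}
  \langle v-g(w_{\eta}),w'-w_{\eta}\rangle_{\eta}\leq0\mbox{\quad for all\ } w'\in\WC.
\end{equation*}
Lemma \ref{lem_local} applies for every $\kappa\in[\eta,\kappa_{\WC}]$. Hence, if $w$ is a limit point of $w_{\eta}$ as $\eta\searrow0$, then $v-g(w)$ is normal at $w$.

Now let $w,w'$ be any solutions belonging to $v,v'\in\VC$. For all sufficiently small $\kappa$, \eqref{eq_mono} and \eqref{eq_strong} yield
\begin{equation}\label{eq_F}
\begin{split}
  \langle v-v',w-w'\rangle_{\kappa} &\geq a|w-w'|_{\kappa}^2-C\kappa-C\sqrt{\kappa}\,|w-w'|_{\kappa}\\
  &\geq\frac{a}{2}|w-w'|_{\kappa}^2-C\kappa,
\end{split}
\end{equation}
with constants independent of $v,v',w,w'$ and $\kappa$. For $v=v'$ we obtain $|w-w'|_1^2\leq|w-w'|_{\kappa}^2\leq C\kappa$, and letting $\kappa\searrow0$ proves uniqueness. Since normality is preserved by shifts and limits, $F$ is equivariant and has a closed graph. By compactness, it is continuous, and \eqref{eq_F} shows that it is almost cocoercive. The last assertion holds because $0$ is normal at $w$.
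\end{proof}

\section{The main result}\label{sec_mr}

\subsection{Preliminaries and assumptions}

Let $\Sigma$ be a control-affine system as in the introduction, with $\CC^1$-vector fields on a compact Riemannian manifold $M$ and a nonempty compact convex control range $U$. By $\dim U$ we mean the dimension of the affine hull of $U$. We denote the solutions by $\varphi(t,x,u) = \varphi_{t,u}(x)$ and the control flow by $\Phi_t(u,x) = (\theta_tu,\varphi(t,x,u))$. The \emph{lift} of a chain control set $Q$ is
\begin{equation*}
  \QC = \{(u,x)\in\UC\tm M : \varphi(\R,x,u)\subset Q\}.
\end{equation*}
These lifts are the maximal invariant chain transitive sets of $\Phi$ (see \cite{CKl}). We call $Q$ \emph{uniformly hyperbolic}, always without center bundle, if there are a continuous splitting $T_xM = E^-_{u,x}\oplus E^+_{u,x}$ over $\QC$, invariant under the derivatives $\rmd\varphi_{t,u}(x)$, and constants $C,\lambda>0$ with
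\begin{equation*}
  |\rmd\varphi_{t,u}(x)e^-|\leq C\rme^{-\lambda t}|e^-|,\qquad |\rmd\varphi_{-t,u}(x)e^+|\leq C\rme^{-\lambda t}|e^+|
\end{equation*}
for all $(u,x)\in\QC$, $e^{\pm}\in E^{\pm}_{u,x}$ and $t\geq0$. Our standing assumption is:
\begin{enumerate}
\item[(G)] $Q$ is uniformly hyperbolic, and $\QC = \{(u,x(u)) : u\in\UC\}$ for a continuous map $x(\cdot):\UC\rightarrow M$.
\end{enumerate}
By \cite[Sec.~3]{Ka1}, a uniformly hyperbolic chain control set whose lift is an isolated invariant set satisfies (G) in each of the following cases:
\begin{enumerate}
\item[(i)] For some $u\in\UC$ there is exactly one $x$ with $(u,x)\in\QC$.
\item[(ii)] The vector fields are $\CC^{\infty}$ and satisfy the Lie algebra rank condition on $Q$, and for some constant control $u_0\in\inner U$ the linearization of $\Sigma$ is controllable at all equilibria $(u_0,x)\in\QC$.
\end{enumerate}
Under (G), the map $u\mapsto(u,x(u))$ conjugates the shift to $\Phi|_{\QC}$. Since $\UC$ is connected, the dimensions $d^{\pm}(Q) := \dim E^{\pm}_{u,x(u)}$ do not depend on $u$.

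Two flows are \emph{conjugate near} compact invariant sets $\QC$ and $\QC'$ if there is a homeomorphism $h$ between open neighborhoods of these sets, with $h(\QC) = \QC'$, such that $h$ and $h^{-1}$ map orbit segments in their domains to orbit segments, preserving the time parametrization.

\subsection{Statement of results and proofs}

The following proposition is the central step. It can be iterated, because the map it produces satisfies its hypothesis again.

\begin{proposition}\label{prop_inverse}
Let $G:\WC\rightarrow\VC$ be an almost cocoercive surjection between constraint classes. For every $\ep>0$ there is an almost cocoercive surjection $F:\VC\rightarrow\WC$ with $|G(F(v))-v|_1<\ep$ for all $v\in\VC$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Since $\WC$ is bounded and $\VC$ contains a norm ball around $0$, there is $a>0$ with $a\WC\subset\VC$. For $\delta\in(0,1)$ put
\begin{equation*}
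  g(w) := (1-\delta)G(w)+\delta aw.
\end{equation*}
By \eqref{eq_coco}, this map satisfies \eqref{eq_strong} with $\delta a$ in place of $a$. Let $F:\VC\rightarrow\WC$ be the almost cocoercive map given by Lemma \ref{lem_res}. By convexity, $g(\WC)\subset\VC$. Hence, $F\circ g = \id$, and $F$ is surjective.

\emph{Step 2.} We show that $G\circ F$ converges uniformly to the identity as $\delta\searrow0$. Given $v\in\VC$, put $w := F(v)$ and choose $w'\in\WC$ with $G(w') = v$. We have to estimate $e := v-G(w)$, and we know that
\begin{equation*}
  z := v-g(w) = e+\delta(G(w)-aw)
\end{equation*}
is normal to $\WC$ at $w$. Let $c,\kappa_0$ be the constants of $G$ in \eqref{eq_coco}, and let $\kappa\leq\min\{\kappa_0,\kappa_{\WC}\}$. In the rest of the proof, $C$ is independent of $v$, $\delta$ and $\kappa$. By \eqref{eq_norms},
\begin{equation*}
  |z-e|_{\kappa}\leq\frac{C\delta}{\sqrt{\kappa}},\qquad |w'-w|_{\kappa}\leq\frac{C}{\sqrt{\kappa}}.
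\end{equation*}
Using first \eqref{eq_coco} and then \eqref{eq_normal}, we obtain
\begin{align*}
  c|e|_{\kappa}^2 &\leq\langle e,w'-w\rangle_{\kappa}+C\kappa
  \leq\langle z,w'-w\rangle_{\kappa}+\frac{C\delta}{\kappa}+C\kappa\\
  &\leq C\sqrt{\kappa}\,|z|_{\kappa}+\frac{C\delta}{\kappa}+C\kappa
  \leq C\sqrt{\kappa}\,|e|_{\kappa}+\frac{C\delta}{\kappa}+C\kappa.
\end{align*}
Consequently, $|e|_1^2\leq|e|_{\kappa}^2\leq C(\kappa+\delta/\kappa)$. For small $\delta$ we may take $\kappa = \sqrt{\delta}$, which gives $|e|_1\leq C\delta^{1/4}$.
\end{proof}

\medskip

If $\VC\subset\WC$ are constraint classes, we can apply Lemma \ref{lem_res} with the roles of the classes exchanged and $g = \id$. This gives an almost cocoercive map $P:\WC\rightarrow\VC$ such that $w-P(w)$ is normal to $\VC$ at $P(w)$. It is the identity on $\VC$, and we call it the \emph{projection} onto $\VC$.

\begin{theorem}\label{thm_shift}
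The shift flows on any two constraint classes $\VC,\WC\subset L^{\infty}(\R,\R^m)$ are conjugate. If $\VC\subset\WC$, then the projection $P:\WC\rightarrow\VC$ is a uniform limit of conjugacies.
\end{theorem}

\begin{proof}
Multiplication by a positive number is a conjugacy from $\VC$ onto another constraint class, so we may assume $\VC\subset\WC$. Let $\ep>0$, and let $\varrho$ denote the uniform distance of maps with respect to $|\cdot|_1$. Starting from $H_0 := P$, Proposition \ref{prop_inverse} yields almost cocoercive surjections $H_1,H_2,\ldots$, going from $\VC$ to $\WC$ for odd indices and from $\WC$ to $\VC$ for even indices, with
\begin{equation}\label{eq_inter}
  \varrho(H_j\circ H_{j+1},\id)\leq\ep_j,\qquad j\geq0.
\end{equation}
Here $\ep_j\in(0,2^{-j}\ep]$ is chosen before $H_{j+1}$. For $j\geq1$ we use the uniform continuity of $H_{j-1}$ to take it so small that
\begin{equation*}
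  |u-u'|_1\leq\ep_j\quad\Rightarrow\quad|H_{j-1}(u)-H_{j-1}(u')|_1\leq2^{-j}\ep.
\end{equation*}
Then
\begin{align*}
  \varrho(H_{j+2},H_j) &\leq\varrho\left(H_{j+2},(H_j\circ H_{j+1})\circ H_{j+2}\right)+\varrho\left(H_j\circ(H_{j+1}\circ H_{j+2}),H_j\right)\\
  &\leq\ep_j+2^{-j-1}\ep\leq2^{1-j}\ep.
\end{align*}
Hence, $H_{2j}$ and $H_{2j+1}$ converge uniformly to continuous equivariant maps $H:\WC\rightarrow\VC$ and $H':\VC\rightarrow\WC$, and $\varrho(H,P)<3\ep$. Passing to the limit in \eqref{eq_inter} along even and along odd indices gives $H\circ H' = \id$ and $H'\circ H = \id$.
\end{proof}

\begin{corollary}\label{cor_lifts}
Let $U\subset\R^m$ and $U'\subset\R^{m'}$ be nonempty, compact and convex. The shift flows on $L^{\infty}(\R,U)$ and $L^{\infty}(\R,U')$ are conjugate if and only if $\dim U = \dim U'$. The same holds for the control flows on the lifts of two chain control sets satisfying (G), for systems with these control ranges.
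\end{corollary}

\begin{proof}
A conjugacy restricts to a homeomorphism between the sets of fixed points, which are homeomorphic to $U$ and $U'$. This forces $\dim U = \dim U'$. Conversely, assume that both dimensions equal $k$. If $k=0$, both flows consist of one point. Otherwise, affine coordinates turn $U$ and $U'$ into subsets of $\R^k$ with $0$ in their interiors, and Theorem \ref{thm_shift} applies.
\end{proof}

\begin{remark}
Let $k\geq1$ and let $\Gamma\subset(\R^m)^{k+1}$ be compact and convex with $0\in\inner\Gamma$. The operator $(1+\rmd/\rmd t)^k$ conjugates the shift on
\begin{equation*}
  \{u\in W^{k,\infty}(\R,\R^m) : (u(t),\dot{u}(t),\ldots,u^{(k)}(t))\in\Gamma\mbox{ a.e.}\}
\end{equation*}
to the shift on a constraint class, with $\xi = (u,\ldots,u^{(k-1)})$. Thus, all these flows are conjugate to the shift on $L^{\infty}(\R,[-1,1]^m)$. In particular, for a scalar control with values in a nondegenerate interval, every lift satisfying (G) is conjugate to the shift on the $1$-Lipschitz functions $\R\rightarrow[0,1]$. This is the universal flow in the embedding theorem of Gutman, Jin and Tsukamoto \cite{GJT}.
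\end{remark}

Theorem \ref{thm_shift} may be seen as a shift-equivariant counterpart of Keller's theorem. Unlike the latter, it needs more than compactness and convexity.

\begin{example}\label{ex_nonlocal}
For $N\geq1$, let $\VC_N$ consist of those $u\in L^{\infty}(\R,[-1,1])$ whose essential range has diameter at most $2/N$. This set is compact, convex and shift-invariant, it contains a norm ball around $0$, and its fixed points form the interval $[-1,1]$. Two distinct fixed points are joined by a heteroclinic orbit if and only if their distance is at most $2/N$. Hence, a shortest chain of heteroclinic orbits between the two endpoints of this interval has length $N$. A conjugacy preserves this number, so the shift flows on $\VC_1,\VC_2,\ldots$ are pairwise non-conjugate.
\end{example}

We now pass from the lift to its neighborhood.

\begin{proposition}\label{prop_normalform}
Assume (G) and write $d^{\pm} = d^{\pm}(Q)$. Then $\Phi$ near $\QC$ is conjugate to the flow
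\begin{equation}\label{eq_model}
  (t,u,y^-,y^+)\mapsto(\theta_tu,\rme^{-t}y^-,\rme^ty^+)\quad\mbox{on}\quad\UC\tm\R^{d^-}\tm\R^{d^+}
\end{equation}
near $\UC\tm\{0\}\tm\{0\}$.
\end{proposition}

\begin{proof}
Let $E = E^-\oplus E^+$ be the vector bundle over $\UC$ with fibers $E_u = T_{x(u)}M$, and let $L_t$ be the linear flow on $E$ given by $\rmd\varphi_{t,u}(x(u))$.

\emph{Step 1.} The maps $\exp_{x(u)}$ identify a neighborhood of the zero section of $E$ with a neighborhood of $\QC$. Let $D/\rmd t$ be the covariant derivative along $x_t := x(\theta_tu)$. In these coordinates the system reads
\begin{equation}\label{eq_lin}
  \frac{Dy}{\rmd t} = \mathcal{A}(x_t,u(t))y+R(x_t,u(t),y),
\end{equation}
and the linear part generates $L$. The coefficients are continuous and affine in the control value. The derivative $\partial R/\partial y$ is continuous as well, and both $R$ and $\partial R/\partial y$ vanish at $y=0$. After multiplying $R$ by a cut-off function of $|y|$, we may assume that it is globally defined, bounded, and Lipschitz in $y$ with an arbitrarily small constant. Then \eqref{eq_lin} defines a flow $\Psi$ on $E$ which agrees with $\Phi$ near the zero section. It is continuous by uniqueness of solutions and the Arzel\`a--Ascoli theorem, since the control enters affinely.

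\emph{Step 2.} Following \cite{Pal}, we conjugate $\Psi$ to $L$. By uniform hyperbolicity, the equation $D\zeta/\rmd t = \mathcal{A}\zeta+p(t)$ has a unique bounded solution for every bounded measurable $p$, and $\|\zeta\|_{\infty}\leq C\|p\|_{\infty}$ with $C$ independent of $u$. Take $e\in E_u$. Applying this with $p(t) = -R(x_t,u(t),\Psi_te)$, we find a unique $h(e)\in E_u$ for which $|L_th(e)-\Psi_te|$ is bounded on $\R$. Similarly, by the contraction principle,
\begin{equation*}
  \frac{D\zeta}{\rmd t} = \mathcal{A}\zeta+R(x_t,u(t),L_te+\zeta)
\end{equation*}
has a unique bounded solution. So there is a unique $h'(e)\in E_u$ for which $|\Psi_th'(e)-L_te|$ is bounded. Uniqueness implies $h' = h^{-1}$ and $h\circ\Psi_t = L_t\circ h$. Both bounds are uniform in $e$. Hence, $h$ and $h'$ are locally bounded and have closed graphs, so they are continuous.

\emph{Step 3.} On $E^-$, the formula $\|e\|^2 := \int_0^{\infty}|L_te|^2\rmd t$ defines a continuous Euclidean fiber metric. For $e\neq0$, the function $t\mapsto\|L_te\|$ decreases strictly from $\infty$ to $0$. Thus, every nonzero vector in $E^-$ can be written uniquely as $L_te$ with $\|e\|=1$, and $(t,e)$ depends continuously on the vector. The base $\UC$ is compact and convex, so $E^-$ is trivial and admits a continuous family of linear isometries $J_u:(E^-_u,\|\cdot\|)\rightarrow\R^{d^-}$. Consider the map
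\begin{equation*}
  L_te\mapsto(\theta_tu,\rme^{-t}J_ue),\qquad e\in E^-_u,\ \|e\|=1,\ t\in\R.
\end{equation*}
It preserves base points, and $L_te$ approaches the zero section if and only if $t\rightarrow\infty$. Therefore, it extends to a homeomorphism $E^-\rightarrow\UC\tm\R^{d^-}$ conjugating $L_t$ to $\theta_t\tm\rme^{-t}$. We treat $E^+$ in the same way with time reversed and take the fiberwise product.
\end{proof}

\medskip

We can now state the classification.

\begin{theorem}\label{thm_main}
Let $Q$ and $Q'$ be chain control sets satisfying (G) for two control-affine systems with control ranges $U$ and $U'$. The control flows are conjugate near $\QC$ and $\QC'$ if and only if
\begin{equation*}
  \dim U = \dim U',\qquad d^-(Q) = d^-(Q'),\qquad d^+(Q) = d^+(Q').
\end{equation*}
\end{theorem}

\begin{proof}
By Proposition \ref{prop_normalform}, we may assume that both flows have the form \eqref{eq_model}. If the three numbers agree, the product of the conjugacy $\UC\rightarrow\UC'$ from Corollary \ref{cor_lifts} with the identity conjugates them.

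Conversely, let $h$ be a conjugacy near the lifts. Corollary \ref{cor_lifts} gives $\dim U = \dim U'$. For $r>0$ consider the punctured local stable set
\begin{equation*}
  S_r := \UC\tm\{y^- : 0<|y^-|<r\}\tm\{0\},
\end{equation*}
and define $S'_r$ analogously. The set $S_r$ is homotopy equivalent to the sphere of dimension $d^-(Q)-1$ (it is empty if $d^-(Q)=0$), and the inclusions among the sets $S_r$ are homotopy equivalences. Since $h$ maps forward orbits converging to $\QC$ to forward orbits converging to $\QC'$, and vice versa, there are $r_1,r',r_2>0$ with $h(S_{r_1})\subset S'_{r'}$ and $h^{-1}(S'_{r'})\subset S_{r_2}$. Hence, the homology of $S_{r_1}$ injects into that of $S'_{r'}$. The same is true with the two systems exchanged, and so $d^-(Q) = d^-(Q')$. Reversing time gives $d^+(Q) = d^+(Q')$.
\end{proof}

\begin{remark}
The conjugacy of the shifts is a limit of maps that use both the past and the future of a control. We do not claim that it is causal, or that it is induced by a feedback transformation, and the proof gives no explicit modulus of continuity.
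\end{remark}

\section{Application to restricted controls}\label{sec_appl}

In computations, one often replaces the control range by an inscribed polytope, and actuators impose a bound on the rate of the control. In both cases $\UC$ is replaced by a compact invariant subset $\VC$, and under (G) the lift is replaced by
\begin{equation*}
  \QC|_{\VC} := \{(u,x(u)) : u\in\VC\}.
\end{equation*}
The following theorem says that the flow on the lift is structurally stable under such restrictions. We fix a metric on $\UC\tm M$ and write $\UC_R$ for the set of $R$-Lipschitz functions in $\UC$.

\begin{theorem}
Assume (G) and $\inner U\neq\emptyset$. For every $\ep>0$ there are $\delta,R_0>0$ such that in each of the following cases there is a conjugacy of the control flow between $\QC$ and $\QC|_{\VC}$ that moves every point by less than $\ep$:
\begin{enumerate}
\item[(i)] $\VC = L^{\infty}(\R,V)$, where $V\subset U$ is compact and convex and has Hausdorff distance at most $\delta$ from $U$.
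\item[(ii)] $\VC = \UC_R$ with $R\geq R_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $u\mapsto(u,x(u))$ is uniformly continuous, it suffices to find a conjugacy between $\UC$ and $\VC$ that is close to the identity. After a translation, $0\in\inner U$.

\emph{Step 1.} Let $P:\WC\rightarrow\VC_0$ be the projection between constraint classes $\VC_0\subset\WC$, where $\VC_0$ has $n=0$. By Lemma \ref{lem_local}, we can fix $\kappa\leq\kappa_{\VC_0}$ with $C_{\VC_0}\kappa\leq1/2$, independently of the two classes. For $w\in\WC$, $v\in\VC_0$ and $z := w-P(w)$, normality gives
\begin{equation*}
  |z|_{\kappa}^2 = \langle z,w-v\rangle_{\kappa}+\langle z,v-P(w)\rangle_{\kappa}
  \leq|z|_{\kappa}|w-v|_{\kappa}+\frac{1}{2}|z|_{\kappa}\left(|w-v|_{\kappa}+|z|_{\kappa}\right).
\end{equation*}
Hence,
\begin{equation}\label{eq_proj}
  |w-P(w)|_1\leq3\min_{v\in\VC_0}|w-v|_{\kappa}.
\end{equation}

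\emph{Step 2.} In case (i), $0\in\inner V$ if $\delta$ is small. Projecting the values of $u\in\UC$ to $V$ yields $v\in\VC$ with $\|u-v\|_{\infty}\leq\delta$. By \eqref{eq_proj}, the projection $\UC\rightarrow\VC$ moves points by at most $C\delta$, and the assertion follows from Theorem \ref{thm_shift}.

\emph{Step 3.} In case (ii), put $\sigma := (\diam U)/R$ and let $\xi_w$ be the bounded solution of $\sigma\dot{\xi} = w-\xi$. The set
\begin{equation*}
  \WC := \{w\in L^{\infty} : \xi_w(t)\in U\mbox{ and }|w(t)-\xi_w(t)|\leq\diam U\mbox{ a.e.}\}
\end{equation*}
is a constraint class, and it contains $\UC$ by convexity of $U$. The map $w\mapsto\xi_w$ is a conjugacy from $\WC$ onto $\UC_R$, with inverse $T(u) = u+\sigma\dot{u}$. From $K(T(u)-u) = \sigma(u-Ku)$ we get $|T(u)-u|_{\kappa}\leq C\sigma$, with $C$ independent of $R$. Since $\UC_R\subset\UC$, it follows from \eqref{eq_proj} that the projection $\WC\rightarrow\UC$ also moves points by at most $C\sigma$. By Theorem \ref{thm_shift}, so does a conjugacy $H:\WC\rightarrow\UC$, after enlarging $C$. For large $R$, the map $H\circ T:\UC_R\rightarrow\UC$ has the required property.
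\end{proof}

\end{document}
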